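\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Short Proof of the Optimal Utility-Privacy\\ Trade-off under Total Variation Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rassouli and G\"und\"uz showed that when leakage is measured by the average total variation distance, the optimal utility-privacy trade-off is the value of a linear program, whether utility is measured by mutual information, mean-square error, or error probability. A short, self-contained proof is given here, in which: i) polytopes and their extreme points are replaced by repeated subtraction of arbitrarily chosen vectors, one for each sign pattern; ii) the three utility measures are handled by one linear inequality, with no appeal to concavity; iii) the bound on the size of the released alphabet is read off the program, without the support lemma. The closed-form solutions for binary data follow from a single subtraction.
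\end{abstract}

\section{Introduction}
A user who hands data $Y$ to a service provider also reveals something about any sensitive variable $X$ that is correlated with it. To limit the damage, she can release a randomized version $U$ of her data. The design question is how useful $U$ can be when the leakage about $X$ must stay within a budget. Since the alphabet of $U$ is part of the design, this is at first sight an infinite-dimensional problem.

For several notions of privacy, the problem is known to reduce to a finite linear program (LP). In \cite{KOV}, this is shown for local differential privacy. In \cite{Perfect}, $U$ is required to be independent of $X$, and the posteriors of $Y$ are restricted to the extreme points of a polytope. In \cite{RG}, Rassouli and G\"und\"uz allow a positive leakage, measured by
\begin{equation}\label{T}
T(X;U)\triangleq\tfrac12\,\E\big[\|\bp_{X|U}-\bp_X\|_1\big].
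\end{equation}
Their main result \cite[Theorem 2]{RG} states that three utility-privacy trade-offs under this measure are solved by an LP. The proof cuts the probability simplex into as many as $2^{|\cX|}$ polytopes, splits each posterior among the extreme points of its polytope, and uses the concavity of each objective. Related polyhedral reductions are given for guessing leakage in \cite{Osia}, for local information privacy in \cite{Lop}, and for pointwise maximal leakage in \cite{Grosse}. The recent works \cite{Nam,Zamani} also proceed through extreme rays or extreme points. For the measure in (\ref{T}), the proof in \cite{RG} is the simplest earlier one that we know of.

In this paper, we show that extreme points are not needed. We attach a pattern of signs to each posterior and keep one \emph{arbitrary} posterior of each pattern. Every other posterior is then decomposed, with no change in leakage, by subtracting these representatives one at a time. First, we treat binary $Y$, where one subtraction is enough. Then, we prove the general theorem and compare the two proofs.

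The results are those of \cite{RG}, as is the plan of splitting a posterior without changing its leakage. The subtraction step comes from Rockafellar's decomposition into elementary vectors \cite{Rock}; see \cite[Lemma 2]{MR}. Writing a utility as an expected loss is standard \cite{DeGroot,Calmon}. Our contribution is the shorter proof obtained by combining these ideas and dropping the requirement that the subtracted vectors be extreme or elementary.

\textbf{Notations.} Vectors are columns, written in bold, and inequalities between them hold entrywise. The all-one vector is $\one$, the unit vector at $y$ is $\be_y$, and $\cP(\cY)$ is the set of probability vectors on $\cY$. The matrix $\mathbf{P}_{X|Y}$ has columns $\bp_{X|y}$. Logarithms are to base $2$, $H_b$ is the binary entropy function, and $0\cdot\infty=0$.

\section{System model and preliminaries}
Let $X$ and $Y$ take values in finite sets $\cX$ and $\cY$, with $p_Y(y)>0$ for all $y$. A \emph{mechanism} is a channel from $Y$ to a variable $U$ on an arbitrary alphabet, so that $X-Y-U$ is a Markov chain. For $\epsilon\ge0$, the trade-offs of \cite{RG} are
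\begin{align}
m_\epsilon(X,Y)&\triangleq\max_{T(X;U)\le\epsilon}I(Y;U),\label{MI}\\
M_\epsilon(X,Y)&\triangleq\min_{T(X;U)\le\epsilon}\E[(Y-U)^2],\label{MSE}\\
E_\epsilon(X,Y)&\triangleq\min_{T(X;U)\le\epsilon}\Pr\{Y\ne U\},\label{PE}
\end{align}
where the optimization is over mechanisms, and $Y$ and $U$ are real in (\ref{MSE}). The proofs will show that the optima are attained.

Let $\bq_u\in\cP(\cY)$ be the posterior of $Y$ given $U=u$, and put
\begin{equation*}
\bA\triangleq\mathbf{P}_{X|Y}-\bp_X\one^T,\qquad f(\bv)\triangleq\tfrac12\|\bA\bv\|_1 .
\end{equation*}
The Markov chain gives $\bA\bq_u=\bp_{X|u}-\bp_X$. Hence,
\begin{equation}\label{means}
\E[\bq_U]=\bp_Y,\qquad \E[f(\bq_U)]=T(X;U).
\end{equation}

Each of (\ref{MI})--(\ref{PE}) asks for the smallest expected loss $D(U)\triangleq\E[\ell_U(Y)]=\E[\bq_U^T\bl_U]$, where $\ell_u(y)\ge0$ and a companion function $\psi\ge0$ on $\cP(\cY)$ are as follows.
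\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
$D(U)$ & $\ell_u(y)$ & $\psi(\bs)$\\ \hline
$H(Y|U)$ & $-\log q_u(y)$ & entropy of $\bs$\\
$\E[(Y-U)^2]$ & $(y-u)^2$ & variance of $\bs$\\
$\Pr\{Y\ne U\}$ & $1_{\{y\ne u\}}$ & $1-\max_y s(y)$
\end{tabular}
\end{center}
Let $D_\epsilon$ be the infimum of $D(U)$ subject to $T(X;U)\le\epsilon$. In the three cases, it equals $H(Y)-m_\epsilon(X,Y)$, $M_\epsilon(X,Y)$ and $E_\epsilon(X,Y)$. For every $u$ and every $\bs\in\cP(\cY)$, we have
\begin{equation}\label{loss}
\bs^T\bl_u\ge\psi(\bs),
\end{equation}
since the difference between the two sides is, respectively, a Kullback--Leibler divergence, the squared distance from $u$ to the mean of $\bs$, and $\max_ys(y)-s(u)$, with $s(u)=0$ for $u\notin\cY$.

Mechanisms are built by the usual splitting construction \cite{AM}.

\textbf{Lemma 1.} Let $\bS\subset\cP(\cY)$ be finite, and let $\bw\ge0$ satisfy $\sum_{\bs\in\bS}w_\bs\bs=\bp_Y$. There is a mechanism, with no more outputs than $\bw$ has nonzero entries, for which
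\begin{equation*}
D(U)=\sum_\bs w_\bs\psi(\bs),\qquad T(X;U)\le\sum_\bs w_\bs f(\bs).
\end{equation*}
\begin{proof}
Draw $V\in\bS$ with $\Pr\{V=\bs|Y=y\}=w_\bs s(y)/p_Y(y)$. Then $V=\bs$ has probability $w_\bs$ and posterior $\bs$. In the three cases, let $U$ be $V$ itself, the mean of the distribution $V$, and a mode of it. The expected loss given $V=\bs$ is $\psi(\bs)$. Moreover, $p_U(u)\bq_u$ is the sum of $w_\bs\bs$ over those $\bs$ that are mapped to $u$, so the triangle inequality gives the bound on $T(X;U)$.
\end{proof}

\section{The optimal utility-privacy trade-off}
We begin with binary $Y$, where the method is easiest to see. The following statement contains \cite[Theorem 1]{RG} and the two closed forms in \cite[Appendix A]{RG}.

\textbf{Theorem 1.} Let $\cY=\{y_1,y_2\}$ and $p=p_Y(y_1)$. Put
\begin{equation*}
\tau\triangleq p(1-p)\|\bp_{X|y_1}-\bp_{X|y_2}\|_1,\qquad\alpha\triangleq\min\{1,\epsilon/\tau\},
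\end{equation*}
with $\alpha=1$ if $\tau=0$. Then $D_\epsilon=(1-\alpha)\psi(\bp_Y)$, that is,
\begin{align*}
m_\epsilon(X,Y)&=\alpha H_b(p),\\
M_\epsilon(X,Y)&=(1-\alpha)\,p(1-p)(y_1-y_2)^2,\\
E_\epsilon(X,Y)&=(1-\alpha)\min\{p,1-p\}.
\end{align*}
\begin{proof}
From $\bp_X=p\,\bp_{X|y_1}+(1-p)\bp_{X|y_2}$, we get $\bA\bp_Y=\mathbf{0}$ and $\sum_yp_Y(y)f(\be_y)=\tau$. Given a mechanism with $T(X;U)\le\epsilon$, subtract from each posterior as much of the prior as possible:
\begin{equation*}
\br_u\triangleq\bq_u-t_u\bp_Y,\qquad t_u\triangleq\min_y\frac{q_u(y)}{p_Y(y)}.
\end{equation*}
Then $\br_u\ge0$ has at most one nonzero entry, so $f(\bq_u)=f(\br_u)=\sum_yr_u(y)f(\be_y)$. With $t\triangleq\E[t_U]\ge0$, (\ref{means}) gives $\E[\br_U]=(1-t)\bp_Y$ and $T(X;U)=(1-t)\tau$. Hence $t\ge1-\alpha$, and by (\ref{loss}),
\begin{equation*}
D(U)\ge\E[t_U\,\bp_Y^T\bl_U]\ge(1-\alpha)\psi(\bp_Y).
\end{equation*}
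Since $\psi(\be_y)=0$, Lemma 1 attains this bound with weight $1-\alpha$ on $\bp_Y$ and weight $\alpha p_Y(y)$ on each $\be_y$. The leakage is at most $\alpha\tau\le\epsilon$.
\end{proof}

\textbf{Remark 1.} What matters in this proof is that the subtraction creates a zero and reverses no sign, either in $\bq_u$ or in $\bA\bq_u$. For larger alphabets, we only need a finite supply of vectors with which the step can be repeated.

\textbf{Definition 1.} Let $\bB$ be the identity matrix stacked on $\bA$, so that $\bB\bv$ lists the entries of $\bv$ and of $\bA\bv$. A vector $\bs$ \emph{conforms} to $\bv$ if every nonzero entry of $\bB\bs$ has the same sign as the corresponding entry of $\bB\bv$. A finite set $\bS\subset\cP(\cY)$ is a \emph{dictionary} if, for every nonzero $\bv\ge0$, some member of $\bS$ conforms to $\bv$.

A dictionary always exists. The signs ($+$, $0$ or $-$) of the entries of $\bB\bv$ form one of finitely many patterns, and normalizing $\bv$ does not change its pattern. It therefore suffices to choose \emph{any one probability vector of each pattern that occurs}. This choice involves neither $\epsilon$ nor the utility measure.

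The main result follows, and it is proved in Appendix \ref{appA}.

\textbf{Theorem 2.} Let $\bS$ be any dictionary and $\epsilon\ge0$. Then $H(Y)-m_\epsilon(X,Y)$, $M_\epsilon(X,Y)$ and $E_\epsilon(X,Y)$ are given, for the respective choices of $\psi$, by the LP
\begin{equation}\label{LP}
D_\epsilon=\min_{\substack{\bw\ge0:\ \sum_\bs w_\bs\bs=\bp_Y\\ \sum_\bs w_\bs f(\bs)\le\epsilon}}\ \sum_{\bs\in\bS}w_\bs\psi(\bs).
\end{equation}
Each optimum is attained by a mechanism with at most $|\cY|+1$ outputs.

\textbf{Remark 2.} The extreme points used in \cite{RG} form one particular dictionary, so Theorem 2 includes the very program written there. Appendix \ref{appB} verifies this and shows how to list these points. The proof of Theorem 2 does not depend on that appendix.

\section{Comparison with the extreme-point proof}
Both proofs rest on the fact that the absolute value is additive over numbers of the same sign. They differ in the following three respects.

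\subsection{Reduction to finitely many posteriors}
The proof in \cite{RG} applies, to each cell of a partition, the theorem that a bounded polyhedron has finitely many extreme points and is their convex hull. Here, the partition and that theorem are both replaced by the one-paragraph induction of Proposition 1. This is also less than is needed for Rockafellar's decomposition, where one shows in addition that a conforming vector of minimal support exists, and that there are finitely many such vectors up to scaling \cite[Theorem 3, Proposition 4]{MR}. For arbitrary representatives, existence and finiteness hold by construction.

\subsection{The utility measures}
In \cite{RG}, the three objectives are reduced separately to functionals of the posterior, and concavity is then verified for the variance and for the error probability. Here, the loss vector $\bl_u$ is held fixed while the posterior is split. The expected loss is then linear, and (\ref{loss}) gives all three converses in the single line (\ref{conv}).

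\subsection{The size of the released alphabet}
The bound $|\cY|+1$ is obtained in \cite{RG} from the support lemma. Since our converse applies directly to arbitrary alphabets, the bound concerns only the finite program (\ref{LP}), where it is a matter of linear dependence. This last step is the familiar passage to a basic solution of an LP, used for the same purpose in \cite{BTZ,Zamani}.

\section{Numerical results}
A small dictionary can sometimes be found by inspection. Let $Y$ be uniform on $(y_1,y_2,y_3)=(1,0,-1)$, and let
\begin{equation*}
\mathbf{P}_{X|Y}=\frac13\begin{bmatrix}2&1&0\\1&1&1\\0&1&2\end{bmatrix},\quad\text{so that}\quad
\bA\bv=\frac{v_1-v_3}{3}\begin{bmatrix}1\\0\\-1\end{bmatrix}.
\end{equation*}
The sign regions are those of the example in \cite[Appendix D]{RG}. Write $\be_i$ for $\be_{y_i}$, let $\mathbf{c}=(\be_1+\be_3)/2$, and consider a nonzero $\bv\ge0$. If $v_2>0$, then $\be_2$ conforms to $\bv$. If $v_1,v_3>0$, then $\mathbf{c}$ does. Otherwise, $\bv$ is a multiple of $\be_1$ or $\be_3$. Hence, $\{\be_1,\be_2,\be_3,\mathbf{c}\}$ is a dictionary.

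A weight $\beta\in[0,\frac23]$ on $\mathbf{c}$ determines the other three weights in (\ref{LP}), and gives leakage $\frac13(\frac23-\beta)$ and loss $\beta\psi(\mathbf{c})$. The best choice is $\beta=\max\{0,\frac23-3\epsilon\}$, for which
\begin{equation*}
m_\epsilon=\log3-\beta,\qquad M_\epsilon=\beta,\qquad E_\epsilon=\beta/2 .
\end{equation*}

\section{Conclusions}
The theorem of Rassouli and G\"und\"uz follows from three observations: i) there are finitely many sign patterns; ii) a conforming vector can be subtracted from a posterior until a new zero appears, with the leakage splitting additively; and iii) for a fixed output, the expected loss is linear in the posterior.

\appendices
\section{Proof of Theorem 2}\label{appA}
\textbf{Proposition 1.} For every $\bv\ge0$, there are numbers $\lambda_\bs(\bv)\ge0$, $\bs\in\bS$, such that
\begin{equation}\label{dec}
\bv=\sum_\bs\lambda_\bs(\bv)\,\bs,\qquad f(\bv)=\sum_\bs\lambda_\bs(\bv)f(\bs).
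\end{equation}
\begin{proof}
We use induction on the number of nonzero entries of $\bB\bv$, the case $\bv=\mathbf{0}$ being trivial. Take $\bs\in\bS$ conforming to $\bv$, and let $t>0$ be the smallest ratio $(\bB\bv)_i/(\bB\bs)_i$ over those $i$ with $(\bB\bs)_i\ne0$. Subtracting $t\bs$ from $\bv$ leaves each entry of $\bB\bv$ unchanged or moves it towards zero without crossing zero, and at least one nonzero entry reaches zero. Therefore $\bv-t\bs\ge0$,
\begin{equation*}
f(\bv)=tf(\bs)+f(\bv-t\bs),
\end{equation*}
and the induction hypothesis applies to $\bv-t\bs$.
\end{proof}

\emph{Converse.} Given a mechanism with $T(X;U)\le\epsilon$, put\footnote{The expectations exist for any alphabet of $U$. If we always take the first conforming member in a fixed ordering of $\bS$, then $\lambda_\bs$ is computed by boundedly many comparisons and arithmetic operations, so it is Borel. Summing the entries in (\ref{dec}) shows that $\sum_\bs\lambda_\bs(\bq)=1$ for $\bq\in\cP(\cY)$.} $w_\bs\triangleq\E[\lambda_\bs(\bq_U)]$. Taking expectations in (\ref{dec}) and using (\ref{means}), we get
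\begin{equation*}
\sum_\bs w_\bs\bs=\bp_Y,\qquad\sum_\bs w_\bs f(\bs)=T(X;U)\le\epsilon,
\end{equation*}
so $\bw$ is feasible in (\ref{LP}). Furthermore,
\begin{equation}\label{conv}
D(U)=\E\Big[\sum_\bs\lambda_\bs(\bq_U)\,\bs^T\bl_U\Big]\ge\sum_\bs w_\bs\psi(\bs),
\end{equation}
where the equality follows from (\ref{dec}), and the inequality from (\ref{loss}).

\emph{Achievability.} The feasible set of (\ref{LP}) is nonempty, by the converse applied to a constant $U$. It is compact, since the constraints imply $\sum_\bs w_\bs=1$. Hence the LP has an optimal solution, and Lemma 1 turns it into a mechanism with the same loss and with leakage at most $\epsilon$. This proves (\ref{LP}).

\emph{Cardinality.} Take an optimal $\bw$ with the smallest support. If the support has more than $|\cY|+1$ elements, some nonzero $\bd$ supported within it solves the $|\cY|+1$ equations $\sum_\bs d_\bs\bs=\mathbf{0}$ and $\sum_\bs d_\bs f(\bs)=0$. Choose the sign of $\bd$ so that $\sum_\bs d_\bs\psi(\bs)\ge0$. The equations imply $\sum_\bs d_\bs=0$, so $\bd$ has a positive entry. For $t=\min_{d_\bs>0}w_\bs/d_\bs$, the vector $\bw-t\bd$ is optimal and has a smaller support, a contradiction. Lemma 1 now gives an optimal mechanism with at most $|\cY|+1$ outputs.\hfill$\square$

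\textbf{Remark 3.} In \cite[Proposition 1]{RG}, the same conclusions are stated for the minimization of $\E[\psi(\bq_U)]$, where $\psi$ is any continuous concave function. The proof above covers this too. In place of (\ref{conv}), take expectations in Jensen's inequality $\psi(\bq_U)\ge\sum_\bs\lambda_\bs(\bq_U)\psi(\bs)$, and for achievability release the variable $V$ of Lemma 1.

\section{An explicit dictionary}\label{appB}
Call $\bs\in\cP(\cY)$ \emph{basic} if there is no $\bd\ne\mathbf{0}$ such that
\begin{equation}\label{dir}
\one^T\bd=0,\qquad(\bB\bd)_i=0\ \text{ whenever }(\bB\bs)_i=0 .
\end{equation}
Equivalently, $\one^T$ can be completed to a nonsingular matrix by $|\cY|-1$ rows of $\bB$ that vanish at $\bs$. The basic vectors are therefore listed as follows. For each choice of $|\cY|-1$ rows of $\bB$, set the corresponding entries of $\bB\bx$ to zero, add the equation $\one^T\bx=1$, and keep the solution if it is unique and nonnegative. This gives at most $\binom{|\cX|+|\cY|}{|\cY|-1}$ vectors in one pass, whereas \cite[Appendix D]{RG} makes a separate pass for each cell.

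\textbf{Proposition 2.} The basic vectors form a dictionary. They are exactly the extreme points of the cells used in \cite{RG}, namely the sets $\{\bx\in\cP(\cY):\sigma_i(\bA\bx)_i\ge0\ \forall i\}$ with $\sigma_i\in\{-1,1\}$.
\begin{proof}
Let $\bv\ge0$ be nonzero. Among the probability vectors conforming to $\bv$, of which $\bv/\one^T\bv$ is one, take $\bs$ with the fewest nonzero entries in $\bB\bs$. Suppose that $\bd\ne\mathbf{0}$ satisfies (\ref{dir}). Increase $t$ from $0$ until a nonzero entry of $\bB(\bs-t\bd)$ first reaches zero, which happens because $\bd$ has a positive entry. Then $\bs-t\bd$ is a probability vector that conforms to $\bv$ and contradicts the choice of $\bs$. Hence $\bs$ is basic.

Next, let $\bs$ lie in a cell. If $\bs+\bd$ and $\bs-\bd$ both lie in that cell, then (\ref{dir}) holds. Conversely, if (\ref{dir}) holds, then $\bs\pm t\bd$ lie in the cell for small $t>0$. So $\bs$ is extreme in the cell if and only if it is basic. Since the cells cover $\cP(\cY)$, the second claim follows.
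\end{proof}

\end{document}
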